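# An Accelerated Monotone Recursion for Cramer–Rao-Type Bounds with a Nearly Linear-Time Splitting

Claude

*Autonomous unpublished manuscript*

*Abstract*—We improve the recursion of Hero and Fessler, which produces an increasing sequence of lower bounds converging to the Cramer–Rao (CR) matrix bound. For a diagonal splitting matrix, their iteration count is proportional to the ratio of the largest to the smallest eigenvalue of the scaled Fisher information matrix. We reduce this to the square root of the ratio of the *average* to the smallest eigenvalue, keeping the order of the cost per iteration and the monotonicity of the full $n\times n$ bounds. The main step is a randomized construction, at the cost of polylogarithmically many matrix–vector products, of a splitting matrix made of $O(n)$ Gauss–Seidel updates. The iteration count improves the conjugate gradient guarantee by a factor of up to order $\sqrt n$. It also removes the logarithmic dependence on the number of parameters of interest and on the failure probability from the guarantee of accelerated coordinate descent. Emission tomography serves as an example.

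*Index Terms*—Estimator covariance bounds, monotone matrix splitting iterations, Gauss–Seidel method, randomized preconditioning, image reconstruction.

## I. INTRODUCTION

Under the usual regularity conditions, the covariance of an unbiased estimator of $\theta\in\mathbb R^n$ from data $Y$ is bounded below by $F_Y^{-1}$, where $F_Y$ is the Fisher information matrix. When $p$ parameters are of interest, only a $p\times p$ block of this CR bound is needed, but standard elimination still takes order $n^3$ operations. Hero and Fessler [1, Theorem 1] showed that any splitting matrix $F\ge F_Y$ gives a recursion

$$B^{(k+1)}=(I-F^{-1}F_Y)B^{(k)}+F^{-1},\qquad B^{(0)}=0, \tag{1}$$

whose iterates increase to $F_Y^{-1}$ with root convergence factor $\rho(I-F^{-1}F_Y)$. The computation can therefore be stopped at any time with a valid covariance bound.

To describe later work, fix a positive diagonal matrix $F_0$. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $F_0^{-1}F_Y$, and let $\bar\kappa$ be the ratio of the average to the smallest. Thus $\kappa/n\le\bar\kappa\le\kappa$. With the best multiple of $F_0$, the iteration count of (1) is proportional to $\kappa$. Hero, Usman, Sauve, and Fessler [2] and Tune [3] found Gauss–Seidel and conjugate gradient iterations to be much faster than bound-preserving recursions such as (1). Block conjugate gradients, in the form of Gauss quadrature, do give monotone bounds on one preselected block [4], [5], with a count proportional to $\sqrt\kappa$. For solving linear systems by whole matrix–vector products, this dependence cannot be improved [6]. With access to single coordinates, the accelerated randomized method of Lee and Sidford [7] attains $\sqrt{\bar\kappa}$. Its guarantee holds in expectation for each right-hand side and does not provide monotone bounds.

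Here we attain $\sqrt{\bar\kappa}$ together with the full monotonicity of (1). The table gives the orders of the guarantees for computing a $p\times p$ block to relative error $\epsilon$ in the semidefinite order, with failure probability $\delta$. Costs are in coordinate operations, of which a matrix–vector product takes $n$.

| Method | Cost | Monotone bounds |
|---|---|---|
| Recursion (1) | $pn\,\kappa\log(1/\epsilon)$ | full matrix |
| Block conjugate gradients | $pn\sqrt\kappa\,\log(1/\epsilon)$ | selected block |
| Accelerated coordinate descent | $pn\sqrt{\bar\kappa}\,\log(p/(\epsilon\delta))$ | not guaranteed |
| Theorem 1 below | $pn\sqrt{\bar\kappa}\,\log(1/\epsilon)+n\log^5(n/\delta)$ | full matrix |

The last term is an expected setup cost, paid once for all blocks. Randomness affects only the speed of convergence: every iterate is a valid bound for every outcome.

The proof has two parts. We first replace the geometric series behind (1) by a faster series with nonnegative terms. We then construct a splitting matrix from a fixed list of $O(n)$ coordinate updates. An ordinary Gauss–Seidel sweep does not suffice. The bound of Oswald and Zhou [8] for a well-ordered sweep involves the largest eigenvalue, and Sun and Ye [9] give matrices on which every ordering is slow. The list must also be found at much less than the cost of inverting $F_Y$, and this is the main difficulty. We use the barrier method of Batson, Spielman, and Srivastava [10] with the exponential potential of Lee and Sun [11]. In those works, vectors are selected from a fixed family and may be reweighted. Here no reweighting is available, and each selection changes all later candidates.

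Section II gives the recursion, and Section III constructs the splitting matrix. Section IV applies the result to emission computed tomography (ECT).

## II. A MONOTONE RECURSION FOR THE CR BOUND

### A. Notation and Standing Assumptions

Inequalities between symmetric matrices refer to the semidefinite order. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. All implied constants are absolute.

We assume that $F_Y$ is positive definite. Let $D$ be a positive diagonal matrix and $\lambda>0$ a number such that

$$\operatorname{tr}(D^{-1}F_Y)\le n,\qquad F_Y\ge\lambda D. \tag{2}$$

Necessarily $\lambda\le1$. We do not require $D\ge F_Y$. One may take $D$ to be the diagonal of $F_Y$. One may also take $D=n^{-1}\operatorname{tr}(F_0^{-1}F_Y)F_0$ and $\lambda=1/\bar\kappa$.

A *coordinate operation* changes one entry of a stored vector $x$ or evaluates one entry of $F_Yx$. It takes $O(n)$ floating point operations if $F_Y$ is dense, and $O(z)$ if each row has at most $z$ nonzero entries. We work in exact arithmetic and also charge one unit for a scalar operation or a scalar random variate.

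### B. A Positive Series for the CR Bound

Fix $q\in(0,1)$, let $T_k$ be the Chebyshev polynomials of the first kind, and put

$$\alpha=\Big(\frac{1-q}{1+q}\Big)^2,\qquad t(x)=\frac{1+\alpha-2x}{1-\alpha},\qquad \phi_k(t)=\frac{1-T_{k+1}(t)}{1-t}.$$

The polynomials $\phi_k$ are unnormalized Fejér kernels. They are nonnegative for $t\ge-1$, and $\phi_k\le(k+1)^2$ on $[-1,1]$. Put $s_k(x)=q^k\phi_k(t(x))$.

The identity in the next lemma is the classical representation of the Poisson kernel as a mixture of Fejér kernels (see [12, Ch. III]). For iterations based on the ordinary Chebyshev series of $1/x$, whose terms change sign, see [13].

**Lemma 1:** For $0<x\le1$, we have $s_k(x)\ge0$ and $(1-q^2)\sum_{k\ge0}s_k(x)=1/x$. For $\alpha\le x\le1$,

$$(1-q^2)\sum_{j\ge k}s_j(x)\le\frac{4(1+k\sqrt\alpha)^2q^k}{x}. \tag{3}$$

**Proof:** We have $2q\,t(x)=1+q^2-(1+q)^2x$. Hence $-1\le t(x)<(q+q^{-1})/2$, so $s_k(x)$ is nonnegative and decays geometrically. The Chebyshev recurrence gives $\phi_{k+1}=2t\phi_k-\phi_{k-1}+2$. Therefore $s_{-1}=0$, $s_0=1$, and

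$$s_{k+1}=[(1+q)^2(1-x)-2q]s_k-q^2s_{k-1}+2q^{k+1}. \tag{4}$$

Summing (4) over $k\ge0$ gives $(1+q)^2x\sum_ks_k=(1+q)/(1-q)$, which is the identity.

If $x\ge\alpha$, then $|t(x)|\le1$. Since $x=\alpha+(1-\alpha)(1-t(x))/2$, we get $x\phi_j(t(x))\le\alpha(j+1)^2+1$. Thus $x$ times the left side of (3) is at most

$$(1-q^2)\sum_{j\ge k}q^j[1+\alpha(j+1)^2]=q^k\big[(1+q)(1+\alpha k^2)+2k\sqrt\alpha+1\big].$$

This implies (3). ∎

### C. An Accelerated CR Bound Algorithm

**Theorem 1:** For any $F\ge F_Y$ and $q\in[0,1)$, set $A=I-F^{-1}F_Y$, $B^{(0)}=S^{(-1)}=0$, and $S^{(0)}=F^{-1}$.

**Recursive Algorithm:** For $k=0,1,2,\ldots$,

$$\begin{aligned}B^{(k+1)}&=B^{(k)}+(1-q^2)S^{(k)},\\ S^{(k+1)}&=[(1+q)^2A-2qI]S^{(k)}-q^2S^{(k-1)}+2q^{k+1}F^{-1}.\end{aligned} \tag{5}$$

a) The matrices $B^{(k)}$ are symmetric, converge to $F_Y^{-1}$, and satisfy $B^{(k)}\le B^{(k+1)}\le F_Y^{-1}$.

b) Assume (2), and let $0<\delta\le1/2$. A randomized procedure, which does not use $\lambda$ and takes $O(n\log^5(n/\delta))$ coordinate operations in expectation, returns a matrix $F\ge F_Y$. This matrix is specified by $O(n)$ indices, and each iteration of (5) takes $O(n)$ coordinate operations per column. With probability at least $1-\delta$, the choice $q=(2-\sqrt\lambda)/(2+\sqrt\lambda)$ gives

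$$B^{(k)}\ge\Big[1-(2+k\sqrt\lambda)^2e^{-k\sqrt\lambda}\Big]F_Y^{-1}\qquad\text{for all }k\ge0. \tag{6}$$

In particular, the root convergence factor is then at most $e^{-\sqrt\lambda}$.

**Proof:** For $q=0$, (5) reduces to (1), and a) is [1, Theorem 1]. Let $q>0$. The eigenvalues of $M=F^{-1/2}F_YF^{-1/2}$ lie in $(0,1]$. By (4) and induction,

$$S^{(k)}=F^{-1/2}s_k(M)F^{-1/2}.$$

Part a) follows by applying Lemma 1 to each eigenvalue of $M$.

For b), use the matrix $F$ of Theorem 2 below, which has the stated costs and always satisfies $F\ge F_Y$. With probability at least $1-\delta$,

$$F\le2(F_Y+D)\le2(1+1/\lambda)F_Y\le(4/\lambda)F_Y.$$

The specified $q$ corresponds to $\alpha=\lambda/4$, so $M\ge\alpha I$. Now (3) and $q\le e^{-\sqrt\lambda}$ give (6). ∎

Since (5) acts on each column separately, it can be restricted to the parameters of interest.

**Corollary 1:** Let $\mathcal E$ be any $n\times p$ matrix, for example $p$ columns of $I$, and multiply (5) on the right by $\mathcal E$. With $F$ and $q$ as in Theorem 1b), each iteration takes $O(pn)$ coordinate operations, hence $O(pn^2)$ floating point operations. The matrices $\mathcal E^TB^{(k)}\mathcal E$ are increasing lower bounds on the covariance of unbiased estimators of $\mathcal E^T\theta$. On one event of probability at least $1-\delta$, for all $\mathcal E$ and all $\epsilon\in(0,1)$,

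$$\mathcal E^TB^{(k)}\mathcal E\ge(1-\epsilon)\,\mathcal E^TF_Y^{-1}\mathcal E\qquad\text{whenever }k\ge2\lambda^{-1/2}\ln(6/\epsilon).$$

**Proof:** Use (6) and the inequality $(2+u)^2e^{-u}\le6e^{-u/2}$ for $u\ge0$. ∎

### D. Discussion

1) The gain over (1) cannot be obtained from a better diagonal splitting. Let $n\ge2$ and $F_Y=\mathbf 1\mathbf 1^T+\mu I$, where $0<\mu\le1$. Up to scaling, this is the family used in [9]. A diagonal $F_0\ge F_Y$ satisfies $\sum_i1/(F_0)_{ii}\le1$, so two of its diagonal entries are at least $n-1$. Testing on the difference of the corresponding unit vectors gives $\rho(I-F_0^{-1}F_Y)\ge1-\mu/(n-1)$. Theorem 1, with $D=2I$, gives a factor of at most $e^{-\sqrt{\mu/2}}$, independently of $n$.

2) The entry for [7] in the table is obtained as follows. Run that method on the columns of $\mathcal E$ with common random indices, obtaining $X$. Then $\mathcal E^TX+X^T\mathcal E-X^TF_YX$ is a lower bound on the CR block. Markov's inequality for the trace of its relative error gives the factor $\log(p/(\epsilon\delta))$. Independent sampling cannot avoid a logarithm in general: for $F_Y=D=I$, it takes order $n\log p$ draws to visit all the coordinates of interest.

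3) The matrix $F$ is fixed and positive definite, so it can also precondition conjugate gradients or block Gauss quadrature. Since the eigenvalues of $F^{-1}F_Y$ lie in $[\lambda/4,1]$ on the event above, these methods then inherit the count $O(\lambda^{-1/2}\log(1/\epsilon))$.

4) Our comparison concerns guarantees in terms of $n$, $p$, and $\bar\kappa$. Bounds that exploit very unequal coordinate curvatures [14], or dense block operations and outlying eigenvalues [15], use further structure. They are not implied by Theorem 1.

## III. RANDOMIZED CHOICE OF SPLITTING MATRIX

We approximate $H=F_Y+D$ rather than $F_Y$. Statistically, $H$ is the Fisher information of $Y$ together with an independent $N(\theta,D^{-1})$ observation, with $D$ held fixed. A similar Gaussian augmentation appears in [1, Sec. III-B]. Placing a regularized problem inside an accelerated iteration is also the idea of accelerated proximal point methods [16].

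### A. Gauss–Seidel Formulation

Define the unit vectors $a_i=H^{1/2}e_i/\sqrt{H_{ii}}$ and the weights $\nu_i=H_{ii}/D_{ii}$. The $a_i$ form a basis of $\mathbb R^n$. From (2) and $H\ge D$,

$$\sum_i\nu_i\le2n,\qquad \sum_i\nu_ia_ia_i^T\ge I,\qquad \sum_i\frac{x_i^2}{\nu_i}\le\Big|\sum_ix_ia_i\Big|^2\quad\text{for all }x. \tag{7}$$

The square root of $H$ is never computed. A vector $y=H^{1/2}x$ is stored as $x$. Then evaluating $a_i^Ty$, or adding a multiple of $a_i$ to $y$, takes $O(1)$ coordinate operations.

A *word* is a finite list $w=(i_1,\ldots,i_m)$ of indices. Put

$$\Pi_w=(I-a_{i_m}a_{i_m}^T)\cdots(I-a_{i_1}a_{i_1}^T),\qquad V_w=I-\Pi_w^T\Pi_w.$$

Then $0\le V_w\le I$, and appending indices can only increase $V_w$. If $w$ contains every index, then $V_w>0$, because $|\Pi_wy|=|y|$ forces each projection to fix $y$. In that case define

$$F_w=H^{1/2}V_w^{-1}H^{1/2}\ge H. \tag{8}$$

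To compute $F_w^{-1}b$, start from $x=0$ and perform the updates

$$x_i\leftarrow x_i+(b-Hx)_i/H_{ii}$$

along $w$ and then along $w$ reversed. Each update multiplies the error $H^{1/2}(H^{-1}b-x)$ by $I-a_ia_i^T$. The result is therefore $H^{-1/2}V_wH^{-1/2}b$, as required.

**Theorem 2:** Assume $\operatorname{tr}(D^{-1}F_Y)\le n$ and $0<\delta\le1/2$. The procedure below takes $O(n\log^5(n/\delta))$ coordinate operations in expectation. It returns a word $w$ of length $O(n)$ that contains every index. With probability at least $1-\delta$,

$$F_Y+D\le F_w\le2(F_Y+D).$$

### B. Construction of the Word

Set

$$L=\lceil\ln(13000\,n/\delta)\rceil,\qquad R=L^2,\qquad \gamma=\frac1{10^4R}.$$

*1) Gaussian probes.* Draw an auxiliary word $w_0$ of $2nL$ independent indices, with probabilities proportional to $\nu_i$. By (7), each of its projections has expectation at most $(1-1/(2n))I$. Hence $\mathbb E\operatorname{tr}(\Pi_{w_0}^T\Pi_{w_0})\le ne^{-L}$. Except with probability $2ne^{-L}$, it follows that

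$$\tfrac12I\le\Omega\le I,\qquad\text{where }\Omega=I-\Pi_{w_0}\Pi_{w_0}^T. \tag{9}$$

A *probe* is generated from $g=0$ by the updates $g\leftarrow(I-a_ia_i^T)g+\zeta a_i$ along $w_0$, with a fresh standard normal $\zeta$ at each step. This is the Gibbs sampler associated with Gauss–Seidel iteration (see [17]). By induction along the word, $g\sim N(0,\Omega)$ given $w_0$.

*2) Poisson words.* Given rates $\pi_i>0$, let $N_1,\ldots,N_n$ be independent Poisson processes on $[0,1]$ with these rates. Listing the indices of their jumps in time order gives a *Poisson word*. Let $J_s$ be the product of projections for the part of this word up to time $s$.

*3) One stage.* The state consists of a word $w$ and a barrier $\ell\in[-1,1/2]$. Write

$$\Pi=\Pi_w,\qquad V=V_w,\qquad K=V-\ell I,\qquad \hat Q=\frac12\sum_{r=0}^{2L-1}(I-K/2)^r.$$

Set $\sigma_i^{(1)}=1/R$ for every $i$. For $j=1,\ldots,R$, perform the following trial, which leaves $w$ unchanged.

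- Put $\pi_i^{(j)}=\nu_i\min\{1,\sigma_i^{(j)}\}$.
- Draw independently a Poisson word with rates $\pi^{(j)}$, a uniform time $s\in[0,1]$, and a probe $g$.
- For every $i$, set
$$\xi_i^{(j)}=(a_i^TJ_s\Pi\hat Qg)^2,\qquad \sigma_i^{(j+1)}=\sigma_i^{(j)}\big(1+\xi_i^{(j)}/R\big).$$

After the trials, choose $j$ uniformly from $\{1,\ldots,R\}$. Append to $w$ a fresh Poisson word with rates $\pi^{(j)}$, and increase $\ell$ by $\gamma$.

*4) The full procedure.* An *attempt* draws $w_0$, starts from the empty word and $\ell=-1$, and performs $15000R$ stages, ending at $\ell=1/2$. If the length of $w$ ever exceeds $312000n$, abandon the attempt and start an independent one. Otherwise append $(1,\ldots,n)$ and return the word.

### C. Analysis of the Construction

We use three standard facts.

- If $0\le Q'\le Q$ and $\psi$ is increasing on $[0,\infty)$, then $\operatorname{tr}\psi(Q')\le\operatorname{tr}\psi(Q)$, by Weyl's monotonicity theorem [18].
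- For symmetric $Q,Q'$, the Golden–Thompson inequality states that $\operatorname{tr}e^{Q+Q'}\le\operatorname{tr}(e^Qe^{Q'})$ [18].
- For bounded predictable vector processes $\varphi_i$, the vector $\sum_i\int_0^1\varphi_i(s)(dN_i(s)-\pi_i\,ds)$ has mean zero and mean squared norm $\sum_i\pi_i\int_0^1\mathbb E|\varphi_i(s)|^2ds$ [19].

The first lemma bounds the progress made by a Poisson word with fixed rates.

**Lemma 2:** Fix rates $\pi_i>0$ and an $n\times n$ matrix $Z$ with $\|Z\|^2\le R$. Define

$$\Sigma=Z^T(I-J_1^TJ_1)Z,\qquad \Gamma=\Sigma(I+\Sigma)^{-1},\qquad h_i=\int_0^1\mathbb E|Z^TJ_s^Ta_i|^2\,ds.$$

Then $h_i\le R$ and $\mathbb E\operatorname{tr}\Sigma=\sum_i\pi_ih_i$. Moreover, let $b\in\mathbb R^n$ and write $f=Zb=\sum_ix_ia_i$. For every $\tau>0$,

$$(1+8\tau R)\,\mathbb E\,b^T\Gamma b\ge(2\tau-2\tau^2R)|f|^2-\tau^2\sum_ix_i^2\,\frac{1+2h_i}{\pi_i}. \tag{10}$$

**Proof:** The bound on $h_i$ follows from $\|J_s\|\le1$. Suppose the $r$th jump has time $s_r$ and index $i_r$. Let $U$ be the matrix with rows $a_{i_r}^TJ_{s_r-}Z$. Telescoping $J_s^TJ_s$ gives $\Sigma=U^TU$. Taking the expected trace gives $\sum_i\pi_ih_i$.

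Put $G=\sum_i\pi_ia_ia_i^T$. Since $dJ_s=-\sum_ia_ia_i^TJ_{s-}\,dN_i(s)$, we have $\mathbb EJ_s=e^{-sG}$. By Jensen's inequality,

$$\mathbb E\,b^T\Sigma b=\int_0^1\mathbb E\,(J_sf)^TG(J_sf)\,ds\ge\int_0^1f^TGe^{-2sG}f\,ds\ge\tfrac12f^T(I-e^{-G})f.$$

Since $\Sigma\le RI$, we have $\Sigma\le(1+R)\Gamma\le2R\Gamma$. Therefore

$$f^Te^{-G}f\ge|f|^2-4R\,\mathbb E\,b^T\Gamma b. \tag{11}$$

Next, $\Gamma=U^T(I+UU^T)^{-1}U$. Thus every vector $v$, with one entry for each jump, satisfies

$$b^T\Gamma b\ge2b^TU^Tv-|v|^2-|U^Tv|^2. \tag{12}$$

Choose $v_r=\tau x_{i_r}/\pi_{i_r}$. Then $\mathbb E|v|^2=\tau^2\sum_ix_i^2/\pi_i$, and

$$U^Tv=\tau\int_0^1Z^TJ_s^Tf\,ds+\tau u,\qquad u=\sum_i\frac{x_i}{\pi_i}\int_0^1Z^TJ_{s-}^Ta_i\,(dN_i(s)-\pi_i\,ds).$$

Here $\mathbb Eu=0$ and $\mathbb E|u|^2=\sum_ix_i^2h_i/\pi_i$. Consequently,

$$\mathbb E\,b^TU^Tv=\tau\int_0^1f^Te^{-sG}f\,ds\ge\tau f^Te^{-G}f,$$

$$\mathbb E|U^Tv|^2\le2\tau^2R|f|^2+2\tau^2\sum_i\frac{x_i^2h_i}{\pi_i}.$$

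Take expectations in (12) and apply (11) to obtain (10). ∎

Inequality (10) calls for a high rate wherever $h_i$ is large, but each $h_i$ depends on all the rates. The next lemma shows that the trials meet this requirement on average.

**Lemma 3:** Condition on an auxiliary word satisfying (9) and on a state with $K\ge I/L$. Put $Q=K^{-1}$ and $Z=\Pi Q$. Let $\Sigma$ and $\Gamma$ be defined as in Lemma 2 for the word appended in this stage, and let $m$ be its length. Then

$$\mathbb E\,m\le\frac{2n}R+\mathbb E\operatorname{tr}\Sigma,\qquad \mathbb E\,\Gamma\ge\frac{Q(I-V)Q}{77R}. \tag{13}$$

**Proof:** We have $I/L\le K\le2I$, so $\|Z\|^2\le R$. The matrix $\hat Q=Q[I-(I-K/2)^{2L}]$ commutes with $Q$ and lies between $Q/2$ and $Q$. Hence

$$\tfrac18Q^2\le\hat Q\Omega\hat Q\le Q^2.$$

Let $h_i^{(j)}$ be the quantity $h_i$ for the rates $\pi^{(j)}$. Let $\mathbb E_j$ denote expectation given the trials before the $j$th. Given also $J_s$, the variable $a_i^TJ_s\Pi\hat Qg$ is centered Gaussian. Its variance lies between $\frac18|Z^TJ_s^Ta_i|^2$ and $|Z^TJ_s^Ta_i|^2\le R$. Suppressing the index $i$, we obtain

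$$\tfrac18h^{(j)}\le\mathbb E_j\xi^{(j)}\le h^{(j)},\qquad \mathbb E_j(\xi^{(j)})^2\le3R\,\mathbb E_j\xi^{(j)}. \tag{14}$$

The rates satisfy $\pi^{(1)}=\nu/R$ and $\pi^{(j+1)}\le\pi^{(j)}(1+\xi^{(j)}/R)$. Thus each of them is at most $\nu/R+R^{-1}\sum_{j=1}^R\pi^{(j)}\xi^{(j)}$. Summing over $i$ and using (7) and (14) gives

$$\mathbb E\,m\le\frac{2n}R+\frac1R\sum_{j=1}^R\mathbb E\sum_i\pi_i^{(j)}h_i^{(j)}.$$

By Lemma 2, the last term equals $\mathbb E\operatorname{tr}\Sigma$. This proves the first inequality.

For the second, the Cauchy–Schwarz inequality and (14) give

$$\mathbb E_j\frac{\xi^{(j)}}{R+\xi^{(j)}}\ge\frac{(\mathbb E_j\xi^{(j)})^2}{\mathbb E_j[\xi^{(j)}(R+\xi^{(j)})]}\ge\frac{h^{(j)}}{32R}.$$

The resulting bound is trivial if $h^{(j)}=0$. Also,

$$\frac1{\sigma^{(j)}}-\frac1{\sigma^{(j+1)}}=\frac1{\sigma^{(j)}}\cdot\frac{\xi^{(j)}}{R+\xi^{(j)}}.$$

Summing over $j$ and using $1/\sigma^{(1)}=R$, we find $R^{-1}\sum_j\mathbb E[h^{(j)}/\sigma^{(j)}]\le32R$. Now $\nu/\pi^{(j)}\le\min\{R,\,1+1/\sigma^{(j)}\}$ and $h^{(j)}\le R$. Hence, for every $i$,

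$$\frac1R\sum_{j=1}^R\mathbb E\,\frac{1+2h_i^{(j)}}{\pi_i^{(j)}}\le\frac{R+2(R+32R)}{\nu_i}=\frac{67R}{\nu_i}.$$

The vectors $f$ and $x$ in (10) do not depend on the trials. We may therefore average (10) over the chosen rates and use the last inequality in (7):

$$(1+8\tau R)\,\mathbb E\,b^T\Gamma b\ge(2\tau-69\tau^2R)|Zb|^2.$$

Take $\tau=1/(69R)$ and note that $Z^TZ=Q(I-V)Q$. ∎

We now use the potential $\Phi=\operatorname{tr}\exp((V-\ell I)^{-1})$ of [11]. Its decrease will pay both for moving the barrier and for the length of the word.

**Lemma 4:** In the setting of Lemma 3, let $\eta\ge0$ be the decrease in $\Phi$ caused by appending the new word. Let $\Phi^+$ be the potential after the barrier has also been moved. The new matrix $K$ is positive definite, and

$$\operatorname{tr}\Sigma\le4\eta,\qquad \mathbb E\,\Phi^+\le\Phi-\tfrac12\mathbb E\,\eta+0.35\,\frac nR. \tag{15}$$

**Proof:** Appending the word changes $K$ to

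$$K'=K+\Pi^T(I-J_1^TJ_1)\Pi=K+K\Sigma K,$$

and $K'\le2I$. Put $Q'=(K')^{-1}$ and $W=Q-Q'\ge0$. Then

$$\Sigma=QK'Q-Q=W+WK'W,$$

so $\operatorname{tr}\Sigma\le\operatorname{tr}W+2\operatorname{tr}W^2$. Every term of $\eta=\sum_{r\ge1}(\operatorname{tr}Q^r-\operatorname{tr}(Q')^r)/r!$ is nonnegative. Its first two terms give $\eta\ge\operatorname{tr}W+\frac12\operatorname{tr}W^2$. This proves the first inequality.

Since $\Gamma\le\Sigma$, $\Gamma\le I$, and $K\le2I$, the Woodbury identity yields

$$Q'\le(K+K\Gamma K)^{-1}=Q-\Gamma^{1/2}(I+\Gamma^{1/2}K\Gamma^{1/2})^{-1}\Gamma^{1/2}\le Q-\tfrac13\Gamma.$$

The Golden–Thompson inequality and $e^{-\Gamma/3}\le I-\Gamma/4$ then give $\eta\ge\frac14\operatorname{tr}(e^Q\Gamma)$. By (13),

$$\operatorname{tr}\big(e^QQ^2(I-V)\big)\le308R\,\mathbb E\,\eta.$$

Since $\ell\le1/2$, each eigenvalue $v$ of $V$ satisfies either $1-v\ge1/4$ or $(v-\ell)^{-1}\le4$. It follows that

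$$\operatorname{tr}(Q^2e^Q)\le1232R\,\mathbb E\,\eta+16e^4n. \tag{16}$$

Finally, $K'-\gamma I>0$ because $\gamma<1/L$. Moving the barrier replaces an eigenvalue $y\le L$ of $Q'$ by $y/(1-\gamma y)\le y+2\gamma y^2$. As $2\gamma y^2\le1$, its exponential grows by at most $4\gamma y^2e^y$. Using $Q'\le Q$, we conclude that

$$\Phi^+\le\Phi-\eta+4\gamma\operatorname{tr}(Q^2e^Q).$$

Substituting (16) and $\gamma=1/(10^4R)$ proves the second inequality. ∎

**Proof of Theorem 2:** First consider an attempt without the length restriction, and condition on an auxiliary word satisfying (9). Initially $\Phi=en\le e^L$. Let $T$ be the first stage after which $\Phi>e^L$, or the last stage if there is none.

Whenever $K>0$ and $\Phi\le e^L$, we have $K\ge I/L$. By induction, Lemmas 3 and 4 therefore apply to stages $1,\ldots,T$. Summing (15) up to this bounded stopping time gives

$$\mathbb E\,\Phi_T+\frac12\,\mathbb E\sum_{r=1}^T\eta_r\le en+5250n\le6000n. \tag{17}$$

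By (13), (15), and (17), the expected length after stage $T$ is at most

$$15000R\cdot\frac{2n}R+4\cdot12000n=78000n.$$

Call the attempt *bad* if (9) fails or $\Phi_T>e^L$. By Markov's inequality, this has probability at most $6002ne^{-L}\le\delta/2$. An attempt that is not bad reaches $\ell=1/2$ with $K>0$. It thus has $V>I/2$, and (8) gives $F_w\le2H$.

The final length exceeds $312000n$ with probability at most $\delta/2+1/4\le1/2$. Hence the expected number of attempts is at most two. The attempt that is returned is bad with probability at most $(\delta/2)/(1/2)=\delta$.

It remains to count operations. The length restriction makes each multiplication by $\Pi$ or $V$ cost $O(n)$. Generating a probe and multiplying it by $\hat Q$ thus cost $O(nL)$. A Poisson word has expected length at most $\sum_i\nu_i\le2n$, and can be generated and applied at expected cost $O(nL)$. All $n$ numbers $\xi_i^{(j)}$ are then read from the single vector $J_s\Pi\hat Qg$. An attempt contains $O(R^2)$ trials, so the total expected cost is $O(nL^5)$. ∎

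### D. Remarks

1) The constants have not been optimized, and Theorem 2 is an asymptotic result. The argument for (9) shows that $2n\lceil\ln(2n/\delta)\rceil$ independent indices, followed by $(1,\ldots,n)$, also give $F_w\le2H$ with probability at least $1-\delta$. That word costs a logarithmic factor in every iteration, but with the present constants it is the shorter one at practical sizes.

2) Recursion (1) needs no eigenvalue estimate, and one need not be supplied for (5) either. Let $\lambda$ be the smallest eigenvalue of $D^{-1}F_Y$. The following random-start test, of the kind studied in [20], takes $O(nL/\sqrt\lambda)$ further operations. With overall probability at least $1-2\delta$, it finds $\lambda'\ge\lambda/8$ such that (6) holds with $\lambda'$ in place of $\lambda$, also in the choice of $q$.

Suppose the returned attempt is not bad. Let $x_1\ge\lambda/4$ be the smallest eigenvalue of $F^{-1}F_Y$. Draw a new probe $g$, stored as $y_0=H^{-1/2}g$. For $\alpha=1/4,1/16,\ldots$, with $t$ as in Section II-B, compute

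$$y=T_k\big(t(F^{-1}F_Y)\big)y_0,\qquad k=\lceil2L/\sqrt\alpha\rceil.$$

Stop when $y^THy\le2y_0^THy_0$, and put $\lambda'=2\alpha$.

The matrix $F^{-1}F_Y$ is self-adjoint in the $F$-inner product, and $H\le F\le2H$. The test therefore stops once $\alpha\le x_1$. This gives the stated cost and $\lambda'\ge x_1/2\ge\lambda/8$.

It remains to check that $x_1\ge\lambda'/4$. If instead $x_1<\alpha/2$, then $t(x_1)\ge\cosh\sqrt\alpha$, and so $T_k(t(x_1))\ge e^{2L}/2$. Let $c$ be the coefficient of $y_0$ along a fixed $F$-unit eigenvector for $x_1$. The stopping condition then forces $|c|\le4e^{-2L}|g|$. But $c$ is Gaussian with variance at least $1/2$, and $\mathbb E|g|^2\le n$. Splitting according to whether $|g|^2>e^L$ bounds the probability of this event by $ne^{-L}+5e^{-3L/2}\le\delta$.

## IV. APPLICATION TO EMISSION TOMOGRAPHY

In the model of [1, Sec. IV], pixel $i$ has intensity $\theta_i>0$. The detector counts are independent Poisson variables with means $\mu_d=\sum_iP_{di}\theta_i>0$. The observed-data and complete-data Fisher matrices are

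$$F_Y=P^T\operatorname{diag}(1/\mu_d)P,\qquad F_X=\operatorname{diag}\Big(\sum_dP_{di}/\theta_i\Big)\ge F_Y.$$

Assume that $P$ has full column rank and at most $z$ nonzero entries in each column. If $Px$ is stored along with $x$, a coordinate operation takes $O(z)$ floating point operations. An iteration of (5) then takes $O(nz)$ per column, and $F_Y$ is never formed.

Let $\rho_0=\rho(I-F_X^{-1}F_Y)$ be the convergence factor of (1) with $F=F_X$. Since $F_Y\theta=F_X\theta$, the largest eigenvalue of $F_X^{-1}F_Y$ is one. Hence $\kappa=1/(1-\rho_0)$. The average eigenvalue is

$$\beta=\frac1n\sum_i\frac{\sum_dP_{di}\,r_{di}}{\sum_dP_{di}},\qquad r_{di}=\frac{P_{di}\theta_i}{\mu_d}.$$

Here $r_{di}$ is the conditional probability that a count in detector $d$ originated in pixel $i$.

Hero and Fessler observed that $\rho_0\ge1-\beta$ [1, (26)], so a small $\beta$ forces their recursion to be slow. Theorem 1 removes this obstruction. With $D=\beta F_X$ and $\lambda=(1-\rho_0)/\beta$, it reaches relative error $\epsilon$ on every region of interest once

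$$k\ge2\sqrt{\frac{\beta}{1-\rho_0}}\;\ln\frac6\epsilon.$$

Suppose, for example, that each detector receives comparable contributions from order $\sqrt n$ pixels, as for lines crossing a planar image of roughly uniform intensity. Then $\beta=O(n^{-1/2})$. The iteration bound is then smaller, by a factor of order at least $n^{1/4}$, than the condition-number bound for conjugate gradients preconditioned by $F_X$.

## V. CONCLUSION AND FUTURE WORK

Monotone lower bounds on the full CR matrix can be computed with root convergence factor at most $\exp(-1/\sqrt{\bar\kappa})$, at the cost of a constant number of sweeps per column and iteration. The required splitting matrix is found once, in polylogarithmically many sweeps, and serves every set of parameters of interest. Two questions remain open here: whether the constants and the fifth power of the logarithm can be made practical, and whether the cost for sparse matrices can depend on the average rather than the maximum number of nonzero entries per row.

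## REFERENCES

[1] A. Hero and J. A. Fessler, "A recursive algorithm for computing Cramer–Rao-type bounds on estimator covariance," *IEEE Trans. Inform. Theory*, vol. 40, no. 4, 1994.

[2] A. O. Hero, M. Usman, A. C. Sauve, and J. A. Fessler, "Recursive algorithms for computing the Cramer–Rao bound," *IEEE Trans. Signal Processing*, vol. 45, no. 3, 1997.

[3] P. Tune, "Computing constrained Cramér–Rao bounds," arXiv:1204.2033, 2012.

[4] G. H. Golub and G. Meurant, *Matrices, Moments and Quadrature with Applications*. Princeton Univ. Press, 2010.

[5] J. Zimmerling, V. Druskin, and V. Simoncini, "Monotonicity, bounds and acceleration of block Gauss and Gauss–Radau quadrature for computing $B^T\phi(A)B$," arXiv:2407.21505, 2024.

[6] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[7] Y. T. Lee and A. Sidford, "Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems," in *Proc. FOCS*, 2013.

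[8] P. Oswald and W. Zhou, "Random reordering in SOR-type methods," arXiv:1510.04727, 2015.

[9] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," arXiv:1604.07130, 2016.

[10] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, no. 6, 2012.

[11] Y. T. Lee and H. Sun, "An SDP-based algorithm for linear-sized spectral sparsification," in *Proc. STOC*, 2017; arXiv:1702.08415.

[12] A. Zygmund, *Trigonometric Series*, 2nd ed., vol. I. Cambridge Univ. Press, 1959.

[13] C. Ballew and T. Trogdon, "The Akhiezer iteration," arXiv:2312.02384, 2023.

[14] Z. Allen-Zhu, Z. Qu, P. Richtárik, and Y. Yuan, "Even faster accelerated coordinate descent using non-uniform sampling," in *Proc. ICML*, 2016.

[15] M. Dereziński, D. Needell, E. Rebrova, and J. Yang, "Randomized Kaczmarz methods with beyond-Krylov convergence," arXiv:2501.11673, 2025.

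[16] R. Frostig, R. Ge, S. M. Kakade, and A. Sidford, "Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization," in *Proc. ICML*, 2015.

[17] C. Fox and A. Parker, "Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials," *Bernoulli*, vol. 23, 2017.

[18] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[19] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[20] J. Kuczyński and H. Woźniakowski, "Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start," *SIAM J. Matrix Anal. Appl.*, vol. 13, no. 4, 1992.
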